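\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Ca}{\mathrm{Cap}}
\newcommand{\ph}{\varphi}

\title{\bf The order of the error in the permanent bound on the ergodic capacity of line-of-sight MIMO channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The upper bound of \cite{gao} on the ergodic capacity of {\bf MIMO} channels, shown to be concave in \cite{gur}, is the logarithm of a permanent. It is obtained by moving an expectation inside a logarithm. We find the cost of this step for line-of-sight channels in which the directions of the users are independent and uniform on the torus, and the $N$ antennas fill a lattice box of fixed dimension, or a symmetric convex set comparable to a box. The worst error, over all numbers of users and all power allocations, has the exact order $N+k\log k$, where $k$ is the longest side of the array. A square array is within a constant number of decibels of the bound, while a linear array can lose a factor of order $N$ in power. In terms of determinants: the Vandermonde matrix of $N=k^d$ random points of the $d$-torus satisfies $\E\log|\det|^2=N\log N-O_d(N)$ for every $d\ge2$, whereas this expectation is $0$ for $d=1$.
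\end{abstract}

\section{The problem}

Let $\Omega\subset\Z^d$ be a set of $N\ge2$ points, and let $x_1,\dots,x_M$ be independent uniform points of the torus $\T^d=(\R/2\pi\Z)^d$. The {\bf line-of-sight channel} is the $N\times M$ matrix
$$
H(m,j)=e^{i\langle m,x_j\rangle},\qquad m\in\Omega,\ 1\le j\le M .
$$
The points of $\Omega$ are the antennas, and $x_j$ records the direction of the $j$th user. If the users have powers $\lambda=(\lambda_1,\dots,\lambda_M)\in\R_+^M$, the ergodic capacity is
$$
\Ca(\lambda)=\E\log\det\big(I+H\,\mathrm{diag}(\lambda)H^*\big).
$$
By Jensen's inequality $\Ca(\lambda)\le\log F(\lambda)$, where
\begin{equation}\label{F}
F(\lambda)=\E\det\big(I+H\,\mathrm{diag}(\lambda)H^*\big)
=\sum_{|S|\le N}\frac{N!}{(N-|S|)!}\prod_{j\in S}\lambda_j
=Per\,[\,I\ \ J\,\mathrm{diag}(\lambda)\,]
\end{equation}
and $J$ is the $N\times M$ matrix of ones. This is the bound of \cite{gao} for the coupling matrix $J$, and $\log F$ is concave by \cite{gur}. The polynomial $F$ does not see the shape of the array. We ask how large its error
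$$
\Gap(\Omega)=\sup_{M,\lambda}\big(\log F(\lambda)-\Ca(\lambda)\big)
$$
can be. It turns out (Fact \ref{red}) that $\Gap(\Omega)=\log N!-\E\log|\det H|^2$ with $M=N$. For the linear array $\Omega=\{1,\dots,N\}$ the Vandermonde product formula gives $\E\log|\det H|^2=0$, so the error per antenna is about $\log N$. For planar arrays there is no product formula.

\begin{definition}
An array $\Omega$ is {\bf $\kappa$-regular} with sides $k=k_1\ge\dots\ge k_d\ge1$ if
\begin{enumerate}
\item $\Omega=\Z^d\cap\mathrm{conv}(\Omega)$, and $\Omega$ is symmetric about some point of $\R^d$;
\item $\Omega$ lies in a box of $k_1\times\dots\times k_d$ lattice points, and contains a box of $\ell_1\times\dots\times\ell_d$ lattice points with $\ell_i\ge k_i/\kappa$.
\end{enumerate}
\end{definition}

Every box is $1$-regular. The lattice points in the large dilates of an origin-symmetric convex body, such as a disc, are $\kappa$-regular for a fixed $\kappa$. Throughout, $c$ and $C$ denote positive constants which depend only on $d$ and $\kappa$.

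\begin{theorem}\label{main}
Every $\kappa$-regular array satisfies
$$
c\,(N+k\log k)\le\Gap(\Omega)\le C\,(N+k\log k).
$$
\end{theorem}

So the error per antenna of a $k\times q$ array, $q\le k$, stays bounded exactly when $q$ is at least of order $\log k$.

\begin{corollary}\label{db}
If $\Omega$ is $\kappa$-regular and $N\ge k\log k$, then for all $M$ and all $\lambda\in\R_+^M$
$$
c\log F(\lambda)\le\log F(c\lambda)\le\Ca(\lambda)\le\log F(\lambda).
$$
\end{corollary}

For the linear array the middle inequality would force $c\le(N!)^{-1/N}\le e/N$.

Our second theorem says that the high power limit is approached at a rate which does not depend on the size of the array. Take $M=N$ and put $\Ca_\rho=\Ca(\rho/N,\dots,\rho/N)$.

\begin{theorem}\label{high}
Let $d\ge2$ and let $\Omega$ be $\kappa$-regular with $k_1\le\kappa k_2$. Then for all $\rho\ge10$
$$
0\le\Ca_\rho-N\log\rho-\E\log\det(H^*H/N)\le CN(\log\rho)^{-1/24}.
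$$
\end{theorem}

For $\Omega=\{1,\dots,k\}^d$ and $k\to\infty$, the moments of the mean eigenvalue distribution of $H^*H/N$ converge, and the limits are at most the Bell numbers \cite{ncv,rd,tw1}. By Carleman's criterion they determine a law $\mu_d$ on $\R_+$.

\begin{corollary}\label{lim}
Let $\Omega=\{1,\dots,k\}^d$ with $d\ge2$ fixed. Then $\int\log t\,d\mu_d(t)$ is finite, and as $k\to\infty$
$$
\frac1N\E\log\det(H^*H/N)\to\int\log t\,d\mu_d(t),\qquad
\sup_{\rho>0}\Big|\frac{\Ca_\rho}{N}-\int\log(1+\rho t)\,d\mu_d(t)\Big|\to0 .
$$
\end{corollary}

We actually study a random trigonometric polynomial $s$ which vanishes at the points $x_j$. Since $s$ remembers the points, its entropy is large, and the smaller the determinant, the larger the entropy. On the other hand, polynomials whose logarithm oscillates a lot occupy little volume. Comparing the two estimates bounds the oscillation and the determinant together.

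\section{Logarithms of trigonometric polynomials}

{\it The array is $\kappa$-regular from now on, so $N\le k_1\cdots k_d\le\kappa^dN$. Nothing in this section is random. The classical sources of the tools are listed in the Conclusion.}

\medskip
Integrals and norms on tori are taken with respect to the uniform probability measure. We write
$$
\Delta_\eta\ph(x)=\ph(x+\eta)-\ph(x),\qquad B_R=\prod_i\Big[-\frac R{k_i},\frac R{k_i}\Big],\qquad w(m)=\sum_i\frac{|m_i|}{k_i},\qquad L=1+\frac{k\log k}N .
$$
Let $P_\delta$ be the product of Poisson kernels with Fourier coefficients $e^{-\delta w(m)}$.

\begin{definition}
The class $\Lo$ consists of the functions $\log p$, where $p\not\equiv0$ is a non-negative trigonometric polynomial of degree less than $k_i$ in the $i$th variable. The {\bf energy} of a function $\ph$, and its low frequency version, are
$$
\En(\ph)=\sum_m\min(w(m),1)|\hat\ph(m)|^2,\qquad
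\Gamma(\ph)=\sum_i\sum_m\frac{|m_i|}{k_i}\Big(1-\frac{|m_i|}{k_i}\Big)_+|\hat\ph(m)|^2 .
$$
\end{definition}

Clearly $\Gamma\le d\,\En$. Parseval's identity gives
\begin{equation}\label{mod}
\|\Delta_\eta\ph\|_2^2\le4R\,\En(\ph)\qquad(\eta\in B_R,\ R\ge1),
\end{equation}
\begin{equation}\label{dir}
\sum_m\min(\delta w(m),1)|\hat\ph(m)|^2\le\int\|\Delta_\eta\ph\|_2^2\,P_\delta(\eta)\,d\eta\le2\sum_m\min(\delta w(m),1)|\hat\ph(m)|^2 .
\end{equation}
The next count is the only place where the upper bound distinguishes a line from a plane.

\begin{fact}\label{count}
For $0<t\le1$ there are at most $2tk+Ct^2N$ vectors $m\ne0$ with $w(m)\le t$. Moreover
$\sum_{0<w(m)\le1}1/w(m)\le CNL$.
\end{fact}

\begin{proof}
At most $2tk$ of these vectors lie on the first axis. There are others only if $tk_2\ge1$, and then the total is at most $(3tk_1)(3tk_2)\prod_{i\ge3}3k_i$. There are none if $t<1/k$. Now sum over dyadic $t$.
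\end{proof}

\begin{example}\label{one}
Let $d=1$ and $\ph\in\Lo$. By the Fej\'er--Riesz theorem
\begin{equation}\label{fr}
\ph(t)=\int\ph+\sum_{l=1}^{k-1}\log|1-a_le^{it}|^2,\qquad|a_l|\le1 .
\end{equation}
Thus $\hat\ph(m)=-\frac1m\sum_la_l^m$ for $m>0$. Each sequence $(a_l^m)_{m>0}$ consists of Fourier coefficients of a probability measure. Averaging these $k-1$ measures and the uniform one, we get a probability measure $\sigma$ with
$$
\hat\sigma(m)=-\frac{|m|}k\,\hat\ph(m),\qquad m\ne0 .
$$
For general $d$ all this applies on every coordinate line on which $\ph\not\equiv-\infty$.
\end{example}

\begin{fact}\label{basic}
Let $\ph\in\Lo$ and $0<\delta\le1$. Then
\begin{enumerate}
\item[(a)] $\ph\le\int\ph+dk\log4$ and $\ph\le\ph*P_\delta+d\delta$ everywhere;
\item[(b)] $\sum_m\min(\delta w(m),1)|\hat\ph(m)|^2\le C\sqrt\delta\,(1+\Gamma(\ph))$.
\end{enumerate}
In particular $\En(\ph)\le C(1+\Gamma(\ph))$. For a fixed array, $\En$ is bounded on $\Lo$.
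\end{fact}

\begin{proof}
It is enough to treat one variable: for (a) take the variables in turn, and for (b) average over lines and add over the directions. Part (a) follows from (\ref{fr}) and the inequalities
\begin{equation}\label{el}
|1-z|^2\le4,\qquad a|1-z|^2\le|1-az|^2\qquad(|z|\le1,\ 0<a<1),
\end{equation}
with $a=e^{-\delta/k}$.

For (b), the Fej\'er kernel is non-negative, so for every integer $m_0$
$$
\sum_m\Big(1-\frac{|m-m_0|}k\Big)_+|\hat\sigma(m)|^2\le\sum_m\Big(1-\frac{|m|}k\Big)_+|\hat\sigma(m)|^2\le1+\Gamma(\ph).
$$
Hence, for $j\neq0$, the frequencies with $|m-jk|\le k/2$ contribute at most $\sqrt{2\delta|j|}\cdot8j^{-2}(1+\Gamma(\ph))$ to the sum in (b). Those with $|m|\le k/2$ contribute at most $2\delta\,\Gamma(\ph)$. Summing over $j$ proves (b). Finally $\Gamma$ is bounded on $\Lo$ because $|\hat\sigma|\le1$.
\end{proof}

\begin{fact}\label{march}
Let $\theta=\log p_0-\log p_1-\log p_2$, where the $p_j\not\equiv0$ are non-negative trigonometric polynomials of degree less than $2k_i$ in the $i$th variable. Let $\xi\in B_r$ and $R=2^jr$ with an integer $j\ge1$. If $\eta$ is uniform in $B_{2R}$ then
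$$
\|\Delta_\xi\theta\|_1\le Cjr+C\frac rR\,\E_\eta\|\Delta_\eta\theta\|_1 .
$$
\end{fact}

\begin{proof}
We may assume that $\xi$ is parallel to an axis. The centered second difference of $\log|1-e^{it}|^2$ with step $h$ equals $2\log|1-\sin^2(h/2)/\sin^2(t/2)|$, which has $L^1$ norm at most $C|h|$. Each summand in (\ref{fr}) is the convolution of $\log|1-e^{it}|^2$ with a probability measure. Therefore $\|\Delta_\xi^2\theta\|_1\le Cr$. Using $2\Delta_\xi=\Delta_{2\xi}-\Delta_\xi^2$ repeatedly we get
$$
\|\Delta_\xi\theta\|_1\le Cjr+2^{-j}\|\Delta_\zeta\theta\|_1,\qquad\zeta=2^j\xi\in B_R .
$$
It remains to average $\|\Delta_\zeta\theta\|_1\le\|\Delta_{\eta'}\theta\|_1+\|\Delta_{\zeta-\eta'}\theta\|_1$ over $\eta'\in B_R$.
\end{proof}

For a bounded real function $v$ and a finite $S\subset\Z^d$, let $T_S(v)$ be the Gram matrix of the characters $e^{i\langle m,x\rangle}$, $m\in S$, in $L^2(e^{-v}dx)$. Put
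$$
X_S(v)=\log\det T_S(v)+|S|\int v .
$$

\begin{proposition}\label{toep}
If $\ph\in\Lo$ and $v$ is bounded, then $X_\Omega(v)\ge cN\,\Gamma(\ph)-CN(1+\|v-\ph\|_2^2)$.
\end{proposition}

\begin{proof}
{\it First step: an interval.} Let $d=1$, let $S$ consist of $\ell\le k$ consecutive integers, and write $\Gamma=\Gamma(\ph)$. Let $\mu$ be the probability density with $\hat\mu(m)=(1-|m|/k)_+\hat\sigma(m)$. Then
\begin{equation}\label{mu}
\int\ph\,(\mu-1)=-\Gamma,\qquad\|\mu-1\|_2^2\le\Gamma,\qquad\ell\sum_{m\ge1}\frac{|\hat\mu(m)|^2}m\le\frac\Gamma2 .
\end{equation}
Cut the circle into arcs $I_1,\dots,I_\ell$ of $\mu$-mass $1/\ell$. By Heine's formula
$$
\det T_S(v)\ge\int_{I_1\times\dots\times I_\ell}\ \prod_{a\ne b}|e^{it_a}-e^{it_b}|\ \prod_ae^{-v(t_a)} .
$$
Apply Jensen's inequality with the product of the densities $\ell\mu1_{I_a}$. The entropy of this product relative to the uniform measure is $\ell\log\ell+\ell\int\mu\log\mu$. The mean of $\sum_{a\ne b}\log|e^{it_a}-e^{it_b}|$ equals $-\ell^2\sum_{m\ge1}|\hat\mu(m)|^2/m$ minus $\ell$ diagonal terms. The $a$th diagonal term is at most the logarithm of the length of $I_a$, so their sum is at most $\ell\log(2\pi/\ell)$. Thus
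$$
\frac{X_S(v)}\ell\ge-\int v\,(\mu-1)-\ell\sum_{m\ge1}\frac{|\hat\mu(m)|^2}m-\int\mu\log\mu-\log2\pi .
$$
By (\ref{mu}) the right side is at least
$$
\frac\Gamma2-\sqrt\Gamma\,\|v-\ph\|_2-\log(1+\Gamma)-C\ \ge\ \frac\Gamma8-\|v-\ph\|_2^2-C .
$$

{\it Second step: a box.} Let $S=S_1\times S_2$ be the inner box of $\Omega$, where $S_1$ is one of its sides, and write $x=(t,y)$ accordingly. Let $e(y)$ be the vector of the characters from $S_2$. Then
$$
T_S(v)=\int T_{S_1}(v(\cdot,y))\otimes e(y)e(y)^*\,dy,\qquad\int e(y)e(y)^*\,dy=I .
$$
The logarithm is operator concave. Taking traces, we get $X_S(v)\ge|S_2|\int X_{S_1}(v(\cdot,y))\,dy$. Now use the first step on each line and average over the $d$ choices of $S_1$. As $|S|\ge\kappa^{-d}N$, this gives the required bound for $X_S(v)$.

{\it Third step: the array.} Let $m$ be a vertex of the convex hull of a finite set $S'$. The ratio $\det T_{S'}(v)/\det T_{S'\setminus m}(v)$ is the minimum of $\int|p|^2e^{-v}$ over the polynomials $p$ with spectrum in $S'$ and $\hat p(m)=1$. Such a $p$ has $\int\log|p|\ge0$: choose an integer vector $a$ such that $m$ is the unique maximizer of $\langle a,\cdot\rangle$ on $S'$, and apply Jensen's formula to $t\mapsto p(x+ta)$. So the ratio is at least $e^{-\int v}$, that is, $X_{S'}(v)\ge X_{S'\setminus m}(v)$. A set which strictly contains the box $S$ has a vertex outside $S$. Removing such vertices one at a time we get $X_\Omega(v)\ge X_S(v)$.
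\end{proof}

Let $m_*$ be the center of $\Omega$, and let $V$ be the space of the real-valued linear combinations of the functions $e^{i\langle m-m_*,x\rangle}$, $m\in\Omega$. By symmetry $V$ has real dimension $N$. Its elements are periodic up to sign, and $\log s^2\in\Lo$ for $0\ne s\in V$. We give $V$ the Euclidean norm $|s|^2=N\int s^2$.

\begin{proposition}\label{dens}
There is a probability density $f$ on $V$ such that for every $s\ne0$, with $\ph=\log s^2$,
$$
2\log f(s)\ge-N\int\ph-2\Big|\int\ph\Big|+cN\,\En(\ph)-CN .
$$
\end{proposition}

\begin{proof}
Let $1/\delta$ be an integer. Cut the torus into $Q$ cells with sides $2\pi\delta/k_i$, numbered so that consecutive cells share a face. To each step function $v$ with integer values $v_1,\dots,v_Q$ on the cells we attach the weight
$$
\pi(v)=C_0^{-Q}\exp\Big(-|v_1|-\sum_a|v_{a+1}-v_a|\Big),\qquad C_0=\sum_{j\in\Z}e^{-|j|}.
$$
These weights sum to one. Define $f$ as the mixture of Gaussian densities
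\begin{equation}\label{mix}
f(s)=\sum_v\pi(v)\,(2\pi)^{-N/2}\big(\det T_\Omega(v)\big)^{1/2}\exp\Big(-\frac N2\int s^2e^{-v}\Big).
\end{equation}
Given $s$, we keep one term: on each cell let $v$ be the ceiling of the maximum of $\ph$. Then $\int s^2e^{-v}\le1$.

If $x$ and $x'$ are in the same cell then $P_\delta(\cdot-x')\le CP_\delta(\cdot-x)$. So Fact \ref{basic}(a), applied at $x'$, gives for almost all $x$
$$
0\le v(x)-\ph(x)\le C+C\int|\Delta_\eta\ph(x)|\,P_\delta(\eta)\,d\eta .
$$
By (\ref{dir}) and Fact \ref{basic}(b), $\|v-\ph\|_2^2\le C(1+\sqrt\delta\,\Gamma(\ph))$, with $C$ independent of $\delta$. Fix $\delta=\delta(d,\kappa)$ so small that Proposition \ref{toep} gives $X_\Omega(v)\ge cN\Gamma(\ph)-CN$. Write $\En=\En(\ph)$. Then $Q\le CN$ and
$$
\log\det T_\Omega(v)\ge-N\int\ph+cN\En-CN(1+\sqrt\En).
$$
If $\eta_1,\dots,\eta_d$ are the edge vectors of a cell, then by (\ref{mod})
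$$
\sum_a|v_{a+1}-v_a|\le Q\sum_i\big(2\|v-\ph\|_1+\|\Delta_{\eta_i}\ph\|_1\big)\le CN(1+\sqrt\En).
$$
Also $|v_1|\le|\int v|+\sum_a|v_{a+1}-v_a|$. Hence $-\log\pi(v)\le|\int\ph|+CN(1+\sqrt\En)$. We insert these bounds in (\ref{mix}) and absorb $CN\sqrt\En$ in $cN\En$.
\end{proof}

\section{Proof of the main theorem}

For $x\in\R^d$ define $u(x)\in V$ by $s(x)=\langle s,u(x)\rangle$. Then
$$
|u(x)|=1,\qquad|\partial_iu(x)|\le k_i/2,\qquad N\int u\,u^T=I,
$$
and $H^*H/N$ is conjugate, by a diagonal unitary matrix, to the Gram matrix of the vectors $u(x_j)$. For $0\le n<N$ let $W_n\subset V$ be the space of the functions which vanish at $x_1,\dots,x_n$, and let $\Pi_n$ be the orthogonal projection onto it. By analyticity $\dim W_n=N-n$ almost surely. Put
$$
K_n(x)=|\Pi_nu(x)|^2,\qquad\psi_n=\log K_n\in\Lo,\qquad g_n=-\E\int\psi_n,\qquad G_n=\sum_{l<n}g_l .
$$
We have $K_{n+1}\le K_n\le1$ and $\int K_n=1-n/N$. Thus $g_n$ is non-decreasing, and Jensen's inequality and Fact \ref{basic}(a) give
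\begin{equation}\label{apr}
-\log(1-n/N)\le g_n\le\log N+dk\log4\le CN .
\end{equation}
The Gram determinant of $u(x_1),\dots,u(x_n)$ is $D_n=\prod_{l<n}K_l(x_{l+1})$. Hence
$$
\E\log D_n=-G_n,\qquad\E D_n=\prod_{l<n}(1-l/N).
$$
The second identity and the expansion in principal minors give (\ref{F}).

\begin{fact}\label{red}
$\Gap(\Omega)=G_N-\log(N^N/N!)$. Moreover $\Ca(\lambda)\ge\log F(e^{-G_N/N}\lambda)$ for all $M$ and $\lambda$.
\end{fact}

\begin{proof}
Expand in principal minors and use the convexity of $\log\sum e^{y_S}$ in the variables $y_S$:
$$
\Ca(\lambda)\ge\log\sum_{|S|\le N}N^{|S|}e^{-G_{|S|}}\prod_{j\in S}\lambda_j .
$$
By (\ref{apr}), $G_n+\log\E D_n$ is largest at $n=N$. This gives ``$\le$'' in the first claim. Equality is approached when $M=N$ and $\lambda_1=\dots=\lambda_N\to\infty$. The second claim holds because $G_n\le nG_N/N$.
\end{proof}

So the upper bound in Theorem \ref{main} follows from the inequality $G_N\le CNL$. So does Corollary \ref{db}, since $\log F$ is concave and $F(0)=1$.

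Put $\En_n=\E\,\En(\psi_n)$ and $\En_*=\max_n\En_n$. Note that $\En_0=0$, and that $\En_*$ is finite by Fact \ref{basic}. Fix $1\le n<N$ and, given the points, let $s$ be a standard Gaussian vector in $W_n$. Define its slope by
$$
b(x)=\sum_i|\partial_is(x)|/k_i .
$$
The next result says that the slope of $s$ at its prescribed zeros is not much smaller than its typical value.

\begin{proposition}\label{slope}
$\E\log b(x_n)^2\ge-g_n-C-C\sqrt{L\,\En_*N/n}$.
\end{proposition}

\begin{proof}
For $0<r\le1$ let $\xi$ be uniform in $B_r$ and independent of the points, and let $\chi_r$ be its density on the torus. Put
$$
a(r)=\E\,\psi_n(x_n+\xi)-2\log r,\qquad e_r=\frac1n\sum_{j\le n}\chi_r(\cdot-x_j),\qquad Z=\sqrt{\En_*N/n}.
$$
If a random function $h$ depends symmetrically on $x_1,\dots,x_n$, then $\E\,h(x_n+\xi)=\E\int h\,e_r$. Moreover $\E|\hat e_r(m)|^2=|\hat\chi_r(m)|^2/n$ for $m\ne0$, and $\|\chi_r\|_2^2\le CNr^{-d}$.

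{\it First step: the scale $r=1$.} By the Cauchy--Schwarz inequality and Fact \ref{count},
\begin{equation}\label{s1}
|a(1)+g_n|\le\sqrt{\En_n}\,\Big(\frac1n\sum_{m\ne0}\frac{|\hat\chi_1(m)|^2}{\min(w(m),1)}\Big)^{1/2}\le C\sqrt L\,Z .
\end{equation}

{\it Second step: halving the scale.} Put $U(x)=\Pi_{n-1}u(x)$ and $\beta(x,y)=\log|U(x)\wedge U(y)|^2$. The function $\beta$ is symmetric and does not depend on $x_n$, and
$$
\psi_n(y)=\beta(x_n,y)-\psi_{n-1}(x_n).
$$
Consider
$$
\theta_\xi(x)=\beta(x,x+\xi)-\psi_{n-1}(x)-\psi_{n-1}(x+\xi).
$$
This is the logarithm of the squared sine of the angle between $U(x)$ and $U(x+\xi)$. Almost surely it has the form required in Fact \ref{march}. The sine of the angle is a metric on lines, so
$$
\theta_{2\xi}(x)\le\log4+\max\big(\theta_\xi(x),\theta_\xi(x+\xi)\big).
$$
We integrate this inequality and note that $\E\int\theta_\xi=a(r)+2\log r+g_{n-1}$. For $r\le1/2$ the result is
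\begin{equation}\label{half}
a(2r)\le a(r)+\tfrac12\,\E\|\Delta_\xi\theta_\xi\|_1 .
\end{equation}
To estimate the last term, fix $R\ge1$ and $\eta\in B_{2R}$. Pass from $(x,x+\xi)$ to $(x+\eta,x+\xi+\eta)$ through $(x,x+\xi+\eta)$. In each of the two moves one argument of $\beta$ stays fixed. It is uniform and independent of $\xi$ and $\beta$, so it can play the role of $x_n$. Therefore
$$
\E\|\Delta_\eta\theta_\xi\|_1\le\E|\Delta_\eta\psi_n(x_n+\xi)|+\E|\Delta_{-\eta}\psi_n(x_n-\xi)|+2\,\E\|\Delta_\eta\psi_{n-1}\|_1 .
$$
Since $\E\|e_r\|_2^2\le Cr^{-d}N/n$, the Cauchy--Schwarz inequality and (\ref{mod}) bound the right side by $C\sqrt R\,r^{-d/2}Z$. Now apply Fact \ref{march} with $r=2^{-l}$ and $R=2^{dl}$, where $l\ge1$. It gives
$$
\E\|\Delta_\xi\theta_\xi\|_1\le C2^{-l}(l+Z).
$$
Summing (\ref{half}) we get, for all $l$,
\begin{equation}\label{s2}
a(1)\le a(2^{-l})+C(1+Z).
\end{equation}

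{\it Third step: the limit.} Let $\tau=\max_i|\Pi_n\partial_iu(x_n)|/k_i$ and $\zeta\in B_1$. Since $\Pi_nu(x_n)=0$, the ratio $K_n(x_n+r\zeta)/r^2$ is at most $d^2$, and its limit as $r\to0$ is at most $d^2\tau^2$. By Fatou's lemma $\limsup_la(2^{-l})\le\E\log\tau^2+C$. Given the points, one of the variables $\partial_is(x_n)/k_i$ is a centered Gaussian with variance $\tau^2$. So $\E\log b(x_n)^2\ge\E\log\tau^2-C$. Together with (\ref{s1}) and (\ref{s2}) this proves the claim.
\end{proof}

\begin{proposition}\label{area}
Let $\gamma(s)=(2\pi)^{-(N-n)/2}e^{-|s|^2/2}$ be the density of $s$ in $W_n$. For every probability density $f$ on $V$,
$$
\E\Big[\frac{f(s)}{\gamma(s)\sqrt{D_n}}\prod_{j\le n}b(x_j)\Big]\le d^{\,n}.
$$
\end{proposition}

\begin{proof}
Expand the product into $d^n$ terms. A term selects a direction $i_j$ for each point $x_j$. Let $t_j\in(0,2\pi)$ be the corresponding coordinate of $x_j$, and freeze all the other coordinates. The pairs $(t,s)$ with $D_n>0$ and $s\in W_n$ form a manifold of dimension $N$. We give it the Lebesgue measure in $t$ times the Lebesgue measure on $W_n$. Differentiating the equations $\langle s,u(x_j)\rangle=0$ we get
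$$
\langle ds,u(x_j)\rangle=-\partial_{i_j}s(x_j)\,dt_j .
$$
Hence the map $(t,s)\mapsto s\in V$ has the Jacobian $D_n^{-1/2}\prod_j|\partial_{i_j}s(x_j)|$. Almost every $s\in V$ has fewer than $k_{i_j}$ zeros on the $j$th line, so it has at most $\prod_jk_{i_j}$ preimages. By the area formula the expectation of our term is at most $(2\pi)^{-n}\int_Vf\le1$.
\end{proof}

\begin{proof}[Proof of the upper bound]
Take the density $f$ of Proposition \ref{dens} in Proposition \ref{area}, and apply Jensen's inequality. As $\gamma\le1$,
\begin{equation}\label{ent}
2\,\E\log f(s)+n\,\E\log b(x_n)^2+G_n\le2n\log d .
\end{equation}
Given the points, $s(x)$ is a centered Gaussian with variance $K_n(x)$. So the conditional mean of $\ph=\log s^2$ is $\psi_n$ plus an absolute constant. By convexity $\E\,\En(\ph)\ge\En_n$, and by (\ref{apr}) $\E|\int\ph|\le g_n+C\le CN$. Proposition \ref{dens} now gives
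$$
2\,\E\log f(s)\ge Ng_n+cN\En_n-CN .
$$
We substitute this and Proposition \ref{slope} in (\ref{ent}):
\begin{equation}\label{key}
G_n+(N-n)g_n+cN\En_n\le CN\big(1+\sqrt{L\,\En_*}\,\big),\qquad1\le n<N .
\end{equation}
The energy is linear on the left and under a square root on the right. Choosing first the $n$ which maximizes $\En_n$, and then $n=N-1$, we obtain
\begin{equation}\label{fin}
\En_*\le CL,\qquad G_N\le CNL .
\end{equation}
This proves the upper bound and Corollary \ref{db}.
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $M=N$. It is enough to prove the two inequalities $\Gap(\Omega)\ge ck\log k-CN$ and $\Gap(\Omega)\ge cN$.

{\it First inequality.} Split $\Omega$ into its $q$ rows parallel to the first axis. Each row consists of at most $k$ consecutive points, and $q\le\kappa^dN/k$. Let $z_j$ be the first coordinate of $x_j$, viewed as a point of the unit circle. The Laplace expansion writes $\det H$ as a sum over at most $q^N$ assignments of the users to the rows. Different assignments carry different characters of the remaining coordinates. Hence $\E(|\det H|^2\mid z)$ is the sum, over the assignments, of
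$$
\prod_S\ \prod_{i\ne j\in S}|z_i-z_j|,
$$
where $S$ runs over the $q$ groups of users. Let $a=e^{-1/k}$, so that $k\le(1-a)^{-1}\le2k$. By (\ref{el}) and the power series of the logarithm,
$$
\sum_{i\ne j\in S}\log|z_i-z_j|\le|S|\Big(\log2k+\frac12\Big)-\sum_{m\ge1}\frac{a^m}m\Big|\sum_{j\in S}z_j^m\Big|^2 .
$$
For every assignment $\sum_S|\sum_{j\in S}z_j^m|^2\ge|\sum_{j\le N}z_j^m|^2/q$, and the right side has mean $N/q$. Therefore
$$
\E\log|\det H|^2\le N\log(2kq)+\frac N2-\frac Nq\log k\le\log N!+CN-\kappa^{-d}k\log k .
$$

{\it Second inequality.} Let $\mathbb D$ be the probability measure with the density $|\det H|^2/N!$. By Jensen's inequality, for every bounded function $Y$ of the points,
\begin{equation}\label{dv}
\Gap(\Omega)\ge\E Y-\log\E_{\mathbb D}\,e^Y .
\end{equation}
Cut the torus into $Q$ cells with sides $2\pi/(4dk_i)$, and put $\tau=N/Q\in[c,1]$. Inside a cell $|u(x)-u(y)|\le1$, so $\langle u(x),u(y)\rangle\ge1/2$. Let $A_j$ be the integral of $Nuu^T$ over the $j$th cell. Then $\mathrm{tr}A_j=\tau$, $\mathrm{tr}A_j^2\ge\tau^2/4$ and $\mathrm{tr}A_iA_j\ge0$. Put $\alpha=\tau^2/16$. By the Cauchy--Binet formula, the $\mathbb D$-probability that all cells from a set $S$ are empty is
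$$
\det\Big(I-\sum_{j\in S}A_j\Big)\le e^{-(\tau+2\alpha)|S|},
$$
where we used $\log(1-t)\le-t-t^2/2$. If $\nu$ is the number of empty cells, it follows that
$$
\log\E_{\mathbb D}\,e^{\alpha\nu}\le Q(e^\alpha-1)e^{-\tau-2\alpha}.
$$
On the other hand $\E\nu=Q(1-1/Q)^N\ge Qe^{-\tau-\alpha}$ for $N\ge C$. So (\ref{dv}) with $Y=\alpha\nu$ gives
$$
\Gap(\Omega)\ge Qe^{-\tau-\alpha}(\alpha-1+e^{-\alpha})\ge cN .
$$
Up to translation, only finitely many $\kappa$-regular arrays have $N<C$. Each of them has a positive gap, because $|\det H|$ is not constant.
\end{proof}

\section{Proof of the high power estimate}

\begin{proof}[Proof of Theorem \ref{high}]
Now $k_1\le\kappa k_2$. So $L\le C$, and $\En_*\le C$ by (\ref{fin}). Also $tk\le Ct^2N$ for $t\ge1/k$, so Fact \ref{count} becomes
\begin{equation}\label{cnt}
\#\{m\ne0:w(m)\le t\}\le Ct^2N,\qquad0<t\le1 .
\end{equation}
Fix $n<N$ and write $K=K_n$, $\psi=\psi_n$, $\epsilon=1-n/N$. By translation invariance $\E\hat K(m)=0$ for $m\ne0$. Deleting one of the points adds to $K$ a non-negative function with integral $1/N$. The Efron--Stein inequality and $0\le K\le1$ give
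\begin{equation}\label{es}
\E|\hat K(m)|^2\le\frac1N\quad(m\ne0),\qquad\sum_m|\hat K(m)|^2\le\epsilon .
\end{equation}

{\it The mean of $\psi$.} Use the first bound in (\ref{es}) for $w(m)\le\sqrt\epsilon$, and the second one for the other $m$. By (\ref{cnt}),
$$
\E\sum_{m\ne0}\frac{|\hat K(m)|^2}{\min(w(m),1)}\le C\sqrt\epsilon .
$$
Since $\int K\psi\ge\epsilon\log\epsilon$, we get $\epsilon g_n\le\epsilon\log(1/\epsilon)+\E\int(K-\epsilon)\psi\le C\epsilon^{1/4}$. That is,
\begin{equation}\label{gn}
g_n\le C\epsilon^{-3/4}.
\end{equation}

{\it The tail of $\psi$.} Let $T\ge1$ and $h=(-\psi-T)_+$. Let $p$ be the expected measure of the set $\{h>0\}$, so that $p\le g_n/T\le C/(\epsilon T)$. We have $Kh\le e^{-T}$ and $|\Delta_\eta h|\le|\Delta_\eta\psi|$. By (\ref{dir}) the latter gives $\En(h)\le2\En(\psi)$. For $R\ge1$, the bounds (\ref{cnt}) and (\ref{es}) give
$$
\E\Big|\int(K-\epsilon)(h*P_R)\Big|\le C\Big(\sum_{m\ne0}\frac{e^{-2Rw(m)}\,\E|\hat K(m)|^2}{\min(w(m),1)}\Big)^{1/2}\le\frac C{\sqrt R}.
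$$
The support of $\Delta_\eta h$ has expected measure at most $2p$. So the Cauchy--Schwarz inequality and (\ref{dir}) give $\E\|h-h*P_R\|_1\le C\sqrt{pR}$. We may assume that $p>0$, and we take $R=p^{-1/2}$. Then
$$
\epsilon\,\E\int h=\E\int Kh-\E\int(K-\epsilon)h\le e^{-T}+Cp^{1/4}\le C(\epsilon T)^{-1/4}.
$$
Let $T=\frac12\log\rho>1$. Then $\log(1+1/(\rho K))\le e^{-T}+h$, and therefore
\begin{equation}\label{tail}
\E\int\log\Big(1+\frac1{\rho K}\Big)\le C\epsilon^{-5/4}T^{-1/4}.
\end{equation}

{\it The determinant.} Let $A_n$ be the Gram matrix of $u(x_1),\dots,u(x_n)$. The quantity in the theorem is $\E\log\det(\rho^{-1}I+A_N)-\E\log\det A_N$, which is non-negative. Put $\epsilon_0=T^{-1/6}$ and $n=N-\lfloor\epsilon_0N\rfloor$. The inequalities of Fischer and Hadamard give
$$
\det(\rho^{-1}I+A_N)\le(1+\rho^{-1})^{N-n}\det A_n\,\prod_{j\le n}\big(1+\rho^{-1}A_n^{-1}(j,j)\big).
$$
Each $1/A_n^{-1}(j,j)$ has the law of $K_{n-1}(x_n)$, and $1-(n-1)/N\ge\epsilon_0$. By (\ref{tail}) and (\ref{gn}) our quantity is at most
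$$
\frac N\rho+CN\epsilon_0^{-5/4}T^{-1/4}+\sum_{n\le l<N}g_l\le\frac N\rho+CN\big(\epsilon_0^{-5/4}T^{-1/4}+\epsilon_0^{1/4}\big)\le CNT^{-1/24}.
$$
This is the required bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{lim}]
Convergence of moments gives $\Ca_\rho/N\to\int\log(1+\rho t)\,d\mu_d$ for each $\rho$. By monotonicity this is uniform on bounded intervals. By Theorem \ref{high}, $\Ca_\rho/N-\log\rho$ tends to $-G_N/N\in[-C,0]$ as $\rho\to\infty$, uniformly in $k$. So the limits in $k$ and in $\rho$ commute, and all three assertions follow.
\end{proof}

\section{Conclusion}

For complex Gaussian fading the argument of Barvinok \cite{bar} bounds the error of the permanent by Euler's constant per antenna. It relies on the fact that the logarithm of any positive quadratic form in Gaussian variables has mean close to the logarithm of its mean. For a trigonometric polynomial of degree $k$ the two can differ by a multiple of $k$. This is why we had to show that the polynomials which actually occur have small energy.

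The model with uniform directions is a standard one for large linear arrays \cite{nlm}. The closest earlier work is on random Vandermonde matrices. Their limiting moments were found by Ryan and Debbah \cite{rd} and, in several variables, by Nordio, Chiasserini and Viterbo \cite{ncv}. Tucci and Whiting \cite{tw1,tw2} studied the limit law, the capacity at fixed power and the extreme singular values. Bass and Gr\"ochenig \cite{bg} proved good conditioning when the number of points is at least of order $N\log N$. Moments do not control the logarithm near zero, and we know of no earlier proof that $\int\log t\,d\mu_2$ is finite. Pluripotential theory \cite{ber,bl} describes multivariate Vandermonde determinants up to factors $e^{o(kN)}$, which is too coarse to distinguish $1$ from $N!$. It did suggest that the right quantity to estimate is an energy.

Several of our tools are classical. Proposition \ref{area} is a Kac--Rice computation of the double fibration type \cite{bcss}. Proposition \ref{toep} is a one-sided, non-asymptotic relative of the strong Szeg\H{o} theorem \cite{sim}, and its third step is the prediction inequality of Helson and Lowdenslager \cite{hl}. Fact \ref{march} is Marchaud's inequality, and Fact \ref{basic}(b) uses Wiener's trick with the Fej\'er kernel. The role of the sum $\sum1/w(m)$ recalls the optimal matching problem \cite{akt}, where the weight is $|m|^2$ and the logarithm appears one dimension higher.

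Note that $\Gap(\Omega)$ is the relative entropy of $N$ independent uniform points with respect to the determinantal process $\mathbb D$ of free fermions with momenta in $\Omega$. For cubes, Theorem \ref{main} says that this entropy is of order $N$ if and only if $d\ge2$.

We have not computed the limiting constant for square arrays, and we did not try to optimize the exponent $1/24$. Central symmetry was used to make the space $V$ real. Arrays without it, such as triangles, are not covered by our proof, and neither are non-uniform directions.

\end{document}
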